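# Exact Paired Permutation Tests with Fewer Bit Operations than the FFT

Claude

*Autonomous unpublished manuscript*

## Abstract

The paired permutation test is a standard way to compare two NLP systems. On $N$ entries with integer scores of at most $L$, its exact $p$-value is an $N$-bit fraction. The best general method, convolution by the fast Fourier transform (FFT), computes this fraction in $\tilde{\mathcal O}(LN^2)$ bit operations. We give a deterministic algorithm that uses $\tilde{\mathcal O}(LN^{3/2}\sqrt\kappa)$, where $\kappa\in[1,N]$ is the mean number of entries that share an entry's absolute score difference. Up to logarithmic factors this is never slower, and it is polynomially faster unless $N^{1-o(1)}$ entries are tied. More generally, after one pass over the scores, we compute the $p$-value to within $2^{-\beta}$ in time $\tilde{\mathcal O}(L\beta^{3/2}\min\{\beta,\kappa\}^{1/2})$. Under the Strong Exponential Time Hypothesis, the exponent of $L$ is optimal.

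## 1 Introduction

Claims that one NLP system outperforms another are often supported by a paired permutation test (Yeh, 2000; Dror et al., 2018). Anonymous (n.d., Theorem 1) showed that, for accuracy, dynamic programming carries out the test exactly in $\mathcal O(LN^2)$ arithmetic operations. Zmigrod et al. (2022) reduce this to $\mathcal O(LN\log(LN)\log N)$ with the FFT. These counts treat an operation on a probability as one step, but the exact probabilities have $N$ bits. The two algorithms therefore cost $\tilde{\mathcal O}(LN^3)$ and $\tilde{\mathcal O}(LN^2)$ bit operations. The second bound also appears for counting subset sums (Koiliaris and Xu, 2017), and it matches the size of the table holding the null distribution.

In this paper, we go below that bound by never building the table. We use Fourier inversion, as Pagano and Tritchler (1983) do, but give each frequency its own precision. We prove that most frequencies need only about $\sqrt{N\kappa}$ bits and that the others lie in a small number of short arcs. We then show how to pay for high precision on those arcs alone.

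Our evaluation procedure adapts the separation of near and far sources from particle simulation (Ewald, 1921; Greengard and Rokhlin, 1987). It works with the logarithm of the generating function, as do Jin and Wu (2019), and calls the multipoint evaluation algorithm of Moroz (2021).

We also bound the cost of computing only $\beta$ bits. This uses the Fourier sparsity of sums of bounded integer variables, an idea due to Diakonikolas et al. (2016). The closest work here is that of Chen et al. (2026, App. A). They count knapsack solutions deterministically, to relative error $\varepsilon$, in time $\mathcal O(N)+L\log^{\mathcal O(1)}(N+L+1/\varepsilon)$ when the weights have integer coefficients of size at most $L$ in a fixed number of classes. We therefore do not claim the additive dependence on $N$ and $L$ as new. Our contribution is the exponent of the precision, which lies between $3/2$ and $2$. Abraham (2026) gives fast algorithms for several other tests on counts.

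## 2 Paired Permutation Test

Let $\widehat{\mathbf a}$ and $\widehat{\mathbf b}$ be the outputs of two systems. Let $d_n\in\{-L,\dots,L\}$ be the number of correct predictions in $\widehat a_n$ minus the number in $\widehat b_n$. Our input is the list of the $d_n$, so any additive integer score may replace accuracy.

Under the null hypothesis, each pair of entries is swapped independently with probability $1/2$. This multiplies each $d_n$ by an independent uniform sign $\epsilon_n$. With observed effect $o=|\sum_n d_n|$, define

$$p_A=\mathbb P\Big(\Big|\sum_n\epsilon_nd_n\Big|\le o\Big),\qquad p=\mathbb P\Big(\Big|\sum_n\epsilon_nd_n\Big|\ge o\Big).$$

Anonymous (n.d.) computes $p_A$, while $p$ is the conventional two-sided $p$-value. We compute both.

Entries with $d_n=0$ affect neither quantity, so we remove them in one pass and let $N\ge1$ count the rest. Write $w_n=|d_n|$ and $W=\sum_n w_n\le LN$.

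**Definition 1.** *Let $m_w=|\{n:w_n=w\}|$. The **mean tie size** is $\kappa=\frac1N\sum_w m_w^2$.*

We have $\max\{1,N/L\}\le\kappa\le\max_w m_w\le N$.

**Measuring Runtime.** We use a RAM with logarithmic word size, so time equals bit complexity up to logarithmic factors. The notation $\tilde{\mathcal O}$ hides fixed powers of $\log(2LN)$, and of $\log(2\beta)$ when a precision $\beta\ge1$ is requested. All our algorithms are deterministic.

## 3 Exact Test for Accuracy

Let $X$ be the total weight of a uniformly random subset of the entries, and let $F(t)=\mathbb P(X\le t)$. The probability generating function of $X$ is $2^{-N}P(z)$, where

$$P(z)=\prod_{n=1}^N(1+z^{w_n}).$$

**Proposition 1.** *The number $T=(W-o)/2$ is an integer, $p_A=1-2F(T-1)$, and $p=\min\{1,2F(T)\}$.*

Write $e(x)=\exp(2\pi\mathrm ix)$. For $M>W$ and $-1\le t\le W$, Fourier inversion gives

$$2^NF(t)=\sum_{k=0}^{M-1}P(e(k/M))\,G(k/M),\qquad G(\theta)=\frac1M\sum_{u=0}^te(-u\theta).\tag{1}$$

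The left side is an integer, so the term at $\theta$ needs only about $\log_2(1+|P(e(\theta))|)+\log_2M$ significant bits. Although $P(1)=2^N$, the logarithm of $P$ has root mean square $\tilde{\mathcal O}(\sqrt{N\kappa})$ on the unit circle. The algorithm in Fig. 1 starts at that precision and doubles it only where necessary. Its subroutine `local_eval` is given in Lemma 1. Proofs are in App. A.

```
def exact_cdf(w, t):
    M ← the odd number in {W+1, W+2}
    ν ← ⌈4 √(Nκ) log₂(16M)⌉
    Θ ← {k/M : 0 ≤ k < M};  B ← ν;  total ← 0
    while Θ is not empty:
        H ← 4⌈Wν / B²⌉
        V ← local_eval(Θ, H, B)   # P(e(θ)) to relative error 2^(−B)
        for θ in Θ:
            if |V[θ]| ≤ 2^B / (8M):
                total += V[θ] · G(θ)
                remove θ from Θ
        B ← 2B
    return round(Re total) / 2^N
```

Figure 1: Computing $F(t)$ exactly with adaptive precision.

**Theorem 1.** *The values $p_A$ and $p$ can be computed exactly, as rational numbers, in time $\tilde{\mathcal O}(W\sqrt{N\kappa})\le\tilde{\mathcal O}(LN^{3/2}\sqrt\kappa)$.*

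### 3.1 Computing Fewer Bits

When fewer than $N$ bits are wanted, the precision takes the place of $N$ in the runtime.

**Theorem 2.** *For any integer $\beta\ge1$, the values $p_A$ and $p$ can be computed to within $2^{-\beta}$ in time*

$$\mathcal O(N)+\tilde{\mathcal O}\big(L\beta^{3/2}\min\{\beta,\kappa\}^{1/2}\big).$$

App. B obtains *relative* error $2^{-\beta}$ for $p$, however small $p$ is, in time $\mathcal O(N)+\tilde{\mathcal O}(L\beta^2)$.

## 4 Comparison

Our comparison is analytical; we report no experiments.

| Method | Exact value | Error $2^{-\beta}$ |
|---|---|---|
| Anonymous (n.d.) | $LN^3$ | $LN^2\beta$ |
| Zmigrod et al. (2022) | $LN^2$ | $LN\beta$ |
| Chen et al. (2026) | $LN^{\mathcal O(1)}$ | $N+L\beta^{\mathcal O(1)}$ |
| This paper | $LN^{3/2}\sqrt\kappa$ | $N+L\beta^{3/2}\min\{\beta,\kappa\}^{1/2}$ |

Table 1: Bit complexity, up to logarithmic factors.

**Size of the Improvement.** Theorem 1 saves a factor $\sqrt{N/\kappa}$ over the FFT, which is $\sqrt N$ when the weights are distinct. If the weights are independent draws that take each value with probability $\mathcal O(1/L)$, then $\mathbb E\kappa=\mathcal O(1+N/L)$. By Jensen's inequality, the expected runtime is then $\tilde{\mathcal O}(LN^2/\min\{\sqrt N,\sqrt L\})$.

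**Limits of the Improvement.** When $\kappa=\Theta(N)$, as happens if most differences are $\pm1$, Theorem 1 only matches the FFT up to logarithmic factors. For very small $L$, a classical method is better than both. The coefficients of $P$ satisfy a recurrence of order $\mathcal O(L^2)$ with polynomial coefficients, so binary splitting (Chudnovsky and Chudnovsky, 1988) takes time $\tilde{\mathcal O}(L^{\mathcal O(1)}N)$. That method raises the exponent of $L$. Ours keeps it at one, which is conditionally optimal.

**Proposition 2.** *Under the Strong Exponential Time Hypothesis (SETH), there is no $\varepsilon>0$ for which $p_A$ can be computed exactly from $d_1,\dots,d_N$ in time $L^{1-\varepsilon}N^{\mathcal O(1)}$.*

## 5 Conclusion

An exact paired permutation test does not require the full null distribution. Choosing the precision separately at each frequency lowers the bit complexity from $\tilde{\mathcal O}(LN^2)$ to $\tilde{\mathcal O}(LN^{3/2}\sqrt\kappa)$. We leave open whether time $\tilde{\mathcal O}(LN^{2-\delta})$, for some $\delta>0$, is possible for every pattern of ties.

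## References

Amir Abboud, Karl Bringmann, Danny Hermelin, and Dvir Shabtay. 2019. SETH-based lower bounds for Subset Sum and Bicriteria Path. In *SODA*.

Louis Abraham. 2026. Fast exact p-values for tests on counts. arXiv:2612.32871.

Anonymous. n.d. Exact paired permutation testing algorithms for NLP systems. ACL submission.

Richard P. Brent. 1976. Fast multiple-precision evaluation of elementary functions. *Journal of the ACM*, 23(2).

Lin Chen, Biyou Ma, Yuchen Mao, and Guochuan Zhang. 2026. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067.

David V. Chudnovsky and Gregory V. Chudnovsky. 1988. Approximations and complex multiplication according to Ramanujan. In *Ramanujan Revisited*.

Graham Cormode and S. Muthukrishnan. 2005. An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms*, 55(1).

Ilias Diakonikolas, Daniel M. Kane, and Alistair Stewart. 2016. Optimal learning via the Fourier transform for sums of independent integer random variables. In *COLT*.

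Rotem Dror, Gili Baumer, Segev Shlomov, and Roi Reichart. 2018. The hitchhiker's guide to testing statistical significance in natural language processing. In *ACL*.

Paul P. Ewald. 1921. Die Berechnung optischer und elektrostatischer Gitterpotentiale. *Annalen der Physik*, 369(3).

István S. Gál. 1949. A theorem concerning Diophantine approximations. *Nieuw Archief voor Wiskunde*, 23.

Patrick X. Gallagher. 1967. The large sieve. *Mathematika*, 14.

Leslie Greengard and Vladimir Rokhlin. 1987. A fast algorithm for particle simulations. *Journal of Computational Physics*, 73(2).

Ce Jin and Hongxun Wu. 2019. A simple near-linear pseudopolynomial time randomized algorithm for Subset Sum. In *SOSA*.

Konstantinos Koiliaris and Chao Xu. 2017. A faster pseudopolynomial time algorithm for Subset Sum. In *SODA*. arXiv:1507.02318.

Guillaume Moroz. 2021. New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems. In *FOCS*. arXiv:2106.02505.

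Marcello Pagano and David Tritchler. 1983. On obtaining permutation distributions in polynomial time. *Journal of the American Statistical Association*, 78.

Noah Peres, Andrew Lee, and Uri Keich. 2021. Exactly computing the tail of the Poisson-binomial distribution. *ACM Transactions on Mathematical Software*, 47(4).

Arnold Schönhage. 1982. Asymptotically fast algorithms for the numerical multiplication and division of polynomials with complex coefficients. In *EUROCAM*.

Alexander Yeh. 2000. More accurate tests for the statistical significance of result differences. In *COLING*.

Ran Zmigrod, Tim Vieira, and Ryan Cotterell. 2022. Exact paired-permutation testing for structured test statistics. In *NAACL*. arXiv:2205.01416.

## A Proofs for Sections 3 and 4

**Proposition 1.** *The number $T=(W-o)/2$ is an integer, $p_A=1-2F(T-1)$, and $p=\min\{1,2F(T)\}$.*

*Proof.* We have $o\equiv W\pmod 2$. The sum $\sum_n\epsilon_nd_n$ is symmetric and is distributed as $2X-W$. Hence $\mathbb P(|2X-W|>o)=2F(T-1)$. If $o>0$, then likewise $p=2F(T)$. If $o=0$, then $p=1\le2F(T)$. ∎

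### A.1 Tools and Notation

The *norm* of a polynomial is the sum of the moduli of its coefficients. Arithmetic and elementary functions at $\lambda$-bit precision cost $\tilde{\mathcal O}(\lambda)$ (Brent, 1976). Polynomials of degree $d$ and norm at most $2^\lambda$ can be multiplied to error $2^{-\lambda}$ in time $\tilde{\mathcal O}(d\lambda)$ (Schönhage, 1982). We use three further known facts.

**Fact 1** (Moroz, 2021, Theorem 2, applied to batches of $d$ points). *A polynomial of degree at most $d$ and norm at most $2^\lambda$ can be evaluated at $n$ points of the closed unit disk, to absolute error $2^{-\lambda}$, in time $\tilde{\mathcal O}((d+n)\lambda)$.*

It suffices to know the coefficients and points to $\mathcal O(\lambda+\log d)$ bits.

**Fact 2.** *Given at most $D$ pairs $(a,y)$ of complex numbers of modulus at most $1$, the polynomial $\prod(1-yu)$ in $u$ and the sums $\sum ay^\ell$, $0\le\ell\le D$, can be computed to error $2^{-\lambda}$ in time $\tilde{\mathcal O}(D(D+\lambda))$.*

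To see this, add the fractions $a/(1-yu)$ in a balanced tree and expand the result modulo $u^{D+1}$ by Newton iteration. The reciprocal of the denominator is dominated coefficientwise by $(1-u)^{-D}$, so every intermediate polynomial has norm $2^{\mathcal O(D)}$. The computation has depth $\mathcal O(\log D)$ and thus loses $\mathcal O(D\log D)$ bits.

Angles lie in $\mathbb R/\mathbb Z$, and $\|x\|$ is the distance from $x$ to the nearest integer. The *$H$-cells* are the arcs $I_j=[j/H,(j+1)/H)$, indexed modulo $H$.

**Fact 3** (Gallagher, 1967). *For continuously differentiable $f$ on $\mathbb R/\mathbb Z$,*

$$\sum_j\sup_{I_j}|f|^2\le H\|f\|_2^2+2\|f\|_2\|f'\|_2.$$

This follows by summing $\sup_{I_j}|f|^2\le H\int_{I_j}|f|^2+2\int_{I_j}|ff'|$.

Let $Z$ be the multiset of the $W$ angles $(2i+1)/(2w_n)$, for $1\le n\le N$ and $0\le i<w_n$. We call them *zeros*, since $P(z)=\prod_{\xi\in Z}(1-ze(-\xi))$. For $|z|<1$, write $\log P(z)=\sum_{k\ge1}c_kz^k$. The two product formulas for $P$ give

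$$c_k=-\frac1k\sum_{\xi\in Z}e(-k\xi)=\sum_{i\mid k}\frac{(-1)^{i-1}}{i}\,m_{k/i}.\tag{2}$$

Thus $|c_k|\le W/k$, and a sieve finds the integers $kc_k$ for all $k\le K$ in time $\tilde{\mathcal O}(K)$.

For $H\ge4$, let $Z_j$ be the part of $Z$ in $I_{j-1}\cup I_j\cup I_{j+1}$, and let $z_j=|Z_j|$. For a set $\Theta$ of angles, let $n_j=|\Theta\cap I_j|$. A cell is *occupied* if $n_j>0$, and $\sum'_j$ denotes a sum over occupied cells.

### A.2 Local Evaluation

Whenever we apply the next lemma, $M$, $H$ and $B$ are polynomially bounded in $L$, $N$ and $\beta$.

**Lemma 1** (`local_eval`). *Let $M$ be odd, $\Theta\subseteq\{k/M:0\le k<M\}$, $H\ge4$, $B\ge1$ and $0<r\le1$. Given $Z_j$ for every occupied cell, the values $P(re(\theta))$, $\theta\in\Theta$, can be computed in floating point to relative error $2^{-B}$ in time*

$$\tilde{\mathcal O}\Big(HB^2+{\sum_j}'(n_j+B)(z_j+B)\Big).\tag{3}$$

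*Proof.* Put $R=B+\lceil\log_2(WH)\rceil$, $K=HR$, and $A(z)=(1+z+\dots+z^{H-1})/H$. Define

$$q(z)=-\int_0^z\frac{1-A(v)^R}{1-v}\,dv=-\sum_{k=1}^K\frac{\tau_k}{k}z^k.$$

Here $\tau_k\in[0,1]$ is the sum of the coefficients of $A^R$ of degree at least $k$. Exact powering of the integer polynomial $HA$ gives all $\tau_k$ in time $\tilde{\mathcal O}(HB^2)$.

*Splitting the product.* For $0\le\rho\le1$,

$$|1-\rho e(x)|\ge\min\{1,4\|x\|\}.\tag{4}$$

Indeed, the left side is at least $\sin(2\pi\|x\|)$ when $\|x\|\le1/4$, and at least $1$ otherwise.

Suppose $\|x\|\ge1/H$. On the segment from $0$ to $re(x)$ we have $|1-v|\ge4/H$, and so $|A(v)|\le2/(H|1-v|)\le1/2$. Therefore

$$|\log(1-re(x))-q(re(x))|\le H2^{-R-2}.$$

For $\theta\in I_j$, this applies to $x=\theta-\xi$ for every zero outside $Z_j$. Hence

$$P(re(\theta))=\exp\big(Q(\theta)-Q_j(\theta)+\eta\big)\prod_{\xi\in Z_j}(1-re(\theta-\xi)),\qquad|\eta|\le2^{-B-2},\tag{5}$$

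where $Q$ and $Q_j$ are the sums of $q(re(\theta-\xi))$ over $Z$ and $Z_j$, respectively. We compute the three parts of (5) in turn.

*The global sum.* By (2), $Q(\theta)=\sum_{k\le K}\tau_kc_kr^ke(k\theta)$. This is a polynomial in $e(\theta)$ of norm at most $WK$. Fact 1 evaluates it on $\Theta$ in time $\tilde{\mathcal O}(HB^2+|\Theta|B)$.

*The local product.* Divide $Z_j$ into $\lceil z_j/R\rceil$ groups $Y$ of at most $R$ zeros. For each group, expand $\prod_{\xi\in Y}(1-ze(-\xi))$ by Fact 2, and evaluate it at the $n_j$ points by Fact 1.

Since $M$ is odd, each difference $k/M-(2i+1)/(2w)$ has an odd numerator over $2wM$. Thus $\|\theta-\xi\|\ge1/(2LM)$, and by (4) the product over $Y$ has modulus at least $(LM)^{-R}$. So $\tilde{\mathcal O}(B)$ bits give relative error $2^{-B-6}/W$ per group. Each group costs $\tilde{\mathcal O}((n_j+B)B)$.

*The local sum.* Expand $q(re(u/H))=\sum_{\ell\ge0}g_\ell u^\ell/\ell!$, where

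$$g_\ell=-(2\pi\mathrm iR)^\ell\sum_{k=1}^K\frac{\tau_kr^k}{k}\Big(\frac kK\Big)^\ell,\qquad|g_\ell|\le K(2\pi R)^\ell.$$

Let $D=70R$. For $|u|\le2$ and $\ell>D$, the $\ell$th term has modulus at most $K(4\pi eR/\ell)^\ell\le K2^{-\ell}$. Truncating at degree $D$ therefore incurs a total error of at most $WK2^{-D}\le2^{-B-4}$ over all zeros.

The coefficients $g_0,\dots,g_D$ do not depend on the cell. We compute them once, by applying Fact 2 to $H$ blocks of $R$ indices $k$, in time $\tilde{\mathcal O}(HB^2)$.

In cell $j$, choose real representatives of the angles with $x=H\theta-j\in[0,1)$ and $y_\xi=H\xi-j\in[-1,2)$. Then $|x-y_\xi|\le2$. A group $Y$ contributes

$$\sum_{\xi\in Y}\sum_{\ell\le D}g_\ell\frac{(x-y_\xi)^\ell}{\ell!}=\sum_{a\le D}\frac{x^a}{a!}\sum_{i\le D-a}g_{a+i}\frac{(-2)^i}{i!}\sum_{\xi\in Y}\Big(\frac{y_\xi}2\Big)^i.$$

Fact 2 gives the innermost sums. One polynomial multiplication then gives all the middle sums, and Fact 1 evaluates the result at the $n_j$ points. All these quantities have modulus $2^{\mathcal O(R\log R)}$, so $\tilde{\mathcal O}(B)$ bits give absolute error $2^{-B-6}/W$ per group. Each group again costs $\tilde{\mathcal O}((n_j+B)B)$.

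Summing over groups and occupied cells gives (3). We compute $Q$, the exponential and the final products with $\mathcal O(R)$ guard bits. The result then differs from $P(re(\theta))$ by a factor $\exp(\eta')$ with $|\eta'|\le2^{-B-1}$, so its relative error is at most $2^{-B}$. ∎

### A.3 The Exact Algorithm

We begin with an elementary form of a classical estimate for sums of dilated functions (cf. Gál, 1949). Let $\mu=\sqrt{N\kappa}=(\sum_wm_w^2)^{1/2}$, and let $\nu=\tilde{\mathcal O}(\mu)$ be as in Fig. 1.

**Lemma 2.** *We have $\sum_kc_k^2\le\nu^2$ and $N^2\le8W\mu$.*

*Proof.* For fixed $i$, the sequence with entry $m_{k/i}/i$ at each multiple $k$ of $i$, and zero elsewhere, has Euclidean norm $\mu/i$. By (2) and the triangle inequality, $(c_k)_{k\le W^2}$ has Euclidean norm at most $\mu(1+2\ln W)$. The remaining coefficients satisfy $\sum_{k>W^2}c_k^2\le\sum_{k>W^2}W^2/k^2\le1$. The whole sequence thus has norm at most $2\mu(1+\ln W)\le\nu$.

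By Cauchy–Schwarz, at most $\mu\sqrt x$ entries have weight at most $x$. Taking $x=N^2/(4\mu^2)$ and using $\mu\le N$ gives $W\ge Nx/2\ge N^2/(8\mu)$. ∎

The bound on the $c_k$ controls both where $P$ is large and how its zeros cluster.

**Lemma 3.**

*(a) Let $B>0$ and $H'=\lceil6W/B\rceil$. At most $864H'\nu^2/B^2$ of the $H'$-cells contain an angle $\theta$ with $|P(e(\theta))|\ge2^{B/4}$.*

*(b) For $H\ge4$, there are $\varepsilon_j\ge0$ with $z_j\le196(W/H+2\varepsilon_j)$ and $\sum_j\varepsilon_j^2\le H\nu^2$.*

*Proof.* (a) Let $\rho=e^{-1/H'}$ and $f(\theta)=\sum_kc_k\rho^ke(k\theta)$. For $|v|=1$,

$$|1-\rho v|^2=(1-\rho)^2+\rho|1-v|^2\ge\rho|1-v|^2.$$

Apply this to all $W$ linear factors of $P$. At an angle as in the statement,

$$\operatorname{Re}f(\theta)\ge\ln|P(e(\theta))|-\frac{W}{2H'}\ge\frac B6-\frac B{12}=\frac B{12}.$$

Since $k\rho^k\le H'/e$, Parseval's identity gives $\|f\|_2\le\nu$ and $\|f'\|_2\le2\pi H'\nu/e$. By Fact 3, the suprema of $|f|^2$ over the cells sum to at most $6H'\nu^2$. Divide by $(B/12)^2$.

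(b) Now let $\rho=e^{-1/H}$. The Poisson kernel

$$\Pi(x)=\frac{1-\rho^2}{|1-\rho e(x)|^2}=1+2\operatorname{Re}\sum_{k\ge1}\rho^ke(kx)$$

is positive. If $\|x\|\le2/H$, then $|1-\rho e(x)|\le(1+4\pi)/H\le14/H$. Since $1-\rho^2\ge1/H$, this gives $\Pi(x)\ge H/196$.

For every $\theta\in I_j$, (2) therefore gives

$$\frac{Hz_j}{196}\le\sum_{\xi\in Z}\Pi(\theta-\xi)=W-2H\operatorname{Re}h(\theta),\qquad h(\theta)=\sum_k\frac kH\rho^kc_ke(k\theta).$$

Take $\varepsilon_j=\inf_{I_j}|h|$. Then $\sum_j\varepsilon_j^2\le H\|h\|_2^2\le H\nu^2$. ∎

**Theorem 1.** *The values $p_A$ and $p$ can be computed exactly, as rational numbers, in time $\tilde{\mathcal O}(W\sqrt{N\kappa})$.*

*Proof.* By Proposition 1, it suffices to analyze Fig. 1, which calls Lemma 1 with $r=1$.

*Correctness.* When $\theta$ is removed, $|P(e(\theta))|\le2|V[\theta]|\le2^B/(4M)$. So $V[\theta]$ has absolute error at most $1/(4M)$. We have $|G|\le1$, and the geometric sum $G(\theta)$ takes $\mathcal O(\log M)$ operations by repeated doubling. We can thus compute $V[\theta]G(\theta)$ to within $1/(8M)$ in time $\tilde{\mathcal O}(B)$. The total error in (1) is at most $3/8$, and rounding recovers $2^NF(t)$.

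*Number of rounds.* An angle still present in a round with $B>\nu$ was not removed at precision $B/2$. Since $B\ge4\log_2(16M)$, it satisfies

$$|P(e(\theta))|\ge2^{B/2}/(16M)\ge2^{B/4}.\tag{6}$$

As $|P(e(\theta))|\le2^N$, such a round has $B\le4N$. There are therefore $\mathcal O(\log 2N)$ rounds, each with $\nu\le B=\tilde{\mathcal O}(N)$.

*Cost of a round.* By Lemma 2, $B^2=\tilde{\mathcal O}(W\nu)$. With $H=4\lceil W\nu/B^2\rceil$, this gives

$$HB^2=\tilde{\mathcal O}(W\nu),\qquad W/H\le B^2/\nu.\tag{7}$$

We obtain all the lists $Z_j$ by enumerating $Z$, in time $\tilde{\mathcal O}(W+H)$.

Let $H'=\lceil6W/B\rceil=\tilde{\mathcal O}(W/B)$. The set $\Theta$ meets $\mathcal O(H'\nu^2/B^2)$ of the $H'$-cells. This is trivial when $B=\nu$, and follows from (6) and Lemma 3(a) otherwise. Each $H'$-cell contains $\mathcal O(B)$ grid points. It also meets only $\mathcal O(1)$ of the $H$-cells, because $H\le4H'$. Hence

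$${\sum_j}'(n_j+B)=\tilde{\mathcal O}(W\nu^2/B^2).\tag{8}$$

Each term satisfies $n_j+B\le M/H+1+B=\mathcal O(B^2/\nu)$, so $\sum'_j(n_j+B)^2=\tilde{\mathcal O}(W\nu)$.

By Lemma 3(b) and (7), $z_j+B=\mathcal O(B^2/\nu+\varepsilon_j)$, where $\sum_j\varepsilon_j^2\le H\nu^2\le HB^2=\tilde{\mathcal O}(W\nu)$. Cauchy–Schwarz and (8) now give

$${\sum_j}'(n_j+B)(z_j+B)=\tilde{\mathcal O}\Big(\frac{B^2}{\nu}\cdot\frac{W\nu^2}{B^2}+\sqrt{W\nu}\sqrt{W\nu}\Big)=\tilde{\mathcal O}(W\nu).$$

By Lemma 1, the evaluation costs $\tilde{\mathcal O}(W\nu)$. By (8), so does adding the removed terms. Finally, $\nu=\tilde{\mathcal O}(\sqrt{N\kappa})$. ∎

### A.4 Computing Fewer Bits

We state the next two lemmas with a tilt $s\ge0$, so that App. B can reuse them. Theorem 2 uses only $s=0$.

Put $r=e^{-s}$. Under $\mathbb P_s$, entry $n$ joins the random subset independently with probability $\gamma_n=r^{w_n}/(1+r^{w_n})$. Define

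$$v_n=\gamma_n(1-\gamma_n),\qquad\sigma^2=\sum_nv_nw_n^2,\qquad\Psi(\theta)=\sum_nv_n\sin^2(\pi w_n\theta),$$

$$\chi(\theta)=\mathbb E_s\,e(\theta X)=\frac{P(re(\theta))}{P(r)},\qquad F_s(t)=\mathbb E_s\big[r^{t-X}\mathbb 1[X\le t]\big].$$

Note that $F_0=F$. From now on, let $B=2(\beta+\lceil\log_2(LN^2)\rceil+12)$.

**Lemma 4.** *Given the $m_w$, in time $\tilde{\mathcal O}(LB)$ one can find an odd $M\le12LNB$ and a set $\Theta\subseteq\{k/M:0\le k<M\}$ containing $0$ such that:*

1. *$\Psi\le4B$ on $\Theta$;*
2. *every arc of length $1/(2L)$ contains $\mathcal O(B)$ points of $\Theta$;*
3. *given $\chi$ on $\Theta$ to within $2^{-B}$, any $F_s(t)$ with $-1\le t\le W$ can be computed to within $2^{-\beta-7}/N$ in time $\tilde{\mathcal O}(|\Theta|B)$.*

*Proof.* Let $\Delta=2\sigma\sqrt B+2LB$, and choose an odd $M\in[3\Delta,4\Delta]$. Then $\pi\sigma\le M\le12LNB$.

Since $|\sin(x+y)|\le|\sin x|+|\sin y|$, the even function $\sqrt\Psi$ is subadditive. Also, $\sqrt{\Psi(x)}\le\pi\sigma|x|$ for all $x$, and $\sqrt{\Psi(x)}\ge2\sigma|x|$ for $|x|\le1/(2L)$.

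*Finding $\Theta$.* Descend the binary tree of dyadic blocks of indices $k\in[0,M)$, examining only the children of kept blocks. At the level with block size $2^\ell$, let $\delta=2^\ell/M$, and represent each block by its first angle $\theta$. Compute $\sqrt{\Psi(\theta)}-\pi\sigma\delta$ to within $1/2$, and keep the block if the result is at most $\sqrt B+1/2$. Let $\Theta$ consist of the kept leaves.

By subadditivity, every block containing an angle with $\Psi\le B$ is kept. Every kept representative satisfies $\sqrt\Psi\le\sqrt B+1+\pi\sigma\delta$. At a leaf this is at most $\sqrt B+2\le2\sqrt B$, which proves item 1.

Two kept representatives on one level, at distance $x\le1/(2L)$, satisfy

$$2\sigma x\le\sqrt{\Psi(x)}\le2(\sqrt B+1+\pi\sigma\delta).$$

Representatives are multiples of $\delta\ge1/M$ in $[0,1)$, so an arc of length $1/(2L)$ contains $\mathcal O(1+M\sqrt B/\sigma)$ kept ones. If $\sigma\ge L\sqrt B$, then $M\le16\sigma\sqrt B$ and this count is $\mathcal O(B)$. Otherwise $M\le16LB$, and the arc contains only $\mathcal O(B)$ grid points in all.

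This proves item 2, and shows that each level examines $\mathcal O(LB)$ blocks. The function $\Psi$ is the real part of a polynomial in $e(\theta)$ of degree at most $L$ and norm at most $N$. By Fact 1, each level costs $\tilde{\mathcal O}(LB)$.

*Inversion.* Choose a window $U$ of $M$ consecutive integers containing every integer within $\Delta$ of $\mathbb E_sX$. Bernstein's inequality gives

$$\mathbb P_s(X\notin U)\le2\exp\Big(-\frac{\Delta^2}{2\sigma^2+2L\Delta/3}\Big)\le2e^{-2B}\le2^{-B}.$$

The function $\varphi(u)=r^{t-u}\mathbb 1[u\le t]$ takes values in $[0,1]$. Replacing it by the $M$-periodic extension of $\varphi|_U$ thus changes its expectation by at most $2^{-B}$. The new expectation is

$$\sum_{k=0}^{M-1}\chi(k/M)\,G_U(k/M),\qquad G_U(\theta)=\frac1M\sum_{u\in U}\varphi(u)e(-u\theta).$$

Here $|G_U|\le1$, and $G_U(\theta)$ is a geometric sum computable in time $\tilde{\mathcal O}(B)$. Moreover,

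$$|\chi(\theta)|^2=\prod_n\big(1-4v_n\sin^2(\pi w_n\theta)\big)\le e^{-4\Psi(\theta)}.$$

So $|\chi|\le2^{-B}$ at grid points outside $\Theta$, and we omit those terms. Including rounding, the total error is at most $(M+2)2^{-B}\le24LN2^{-B/2}\le2^{-\beta-7}/N$. ∎

**Lemma 5.** *If $s\le1/L$, then $\chi$ can be computed on this set $\Theta$ to within $2^{-B}$ in time $\tilde{\mathcal O}(LB^2)$.*

*Proof.* Here $v_n\ge e/(1+e)^2>1/6$. By item 1 of Lemma 4,

$$\sum_wm_w\sin^2(\pi w\theta)\le24B\qquad(\theta\in\Theta).\tag{9}$$

Take $H=8L$, and choose $\theta_j\in\Theta$ in each occupied cell. An entry of weight $w$ contributes at most one zero $\xi$ to $Z_j$. If it contributes one, then $w\xi\equiv1/2\pmod 1$ and $\|w\theta_j-w\xi\|\le1/4$, so $\sin^2(\pi w\theta_j)\ge1/2$. By (9), $z_j\le48B$.

We find these weights by the dyadic search used for heavy hitters (Cormode and Muthukrishnan, 2005). For a dyadic interval $J$ of weights, put $\Psi_J(\theta)=\sum_{w\in J}m_w\sin^2(\pi w\theta)$. Descend from the root for all cells at once. Compute $\Psi_J(\theta_j)$ to within $1/8$, and keep the pair $(j,J)$ if the result is at least $3/8$.

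Every interval containing a required weight is kept. Every kept interval has $\Psi_J(\theta_j)\ge1/4$, so by (9) at most $96B$ are kept per cell and level. Each level therefore makes $\mathcal O(LB)$ queries.

For $J=[a,a+\ell)$, a query reduces to evaluating $e(a\theta)\sum_{i<\ell}m_{a+i}e(i\theta)$. By Fact 1, any $n$ queries to $J$ cost $\tilde{\mathcal O}(\ell+n)$ together. The interval lengths on one level sum to $\mathcal O(L)$, so the search costs $\tilde{\mathcal O}(LB)$. The kept leaves yield the lists $Z_j$.

Now apply Lemma 1 with precision $B+2$. Since $n_j$ and $z_j$ are $\mathcal O(B)$, it takes time $\tilde{\mathcal O}(LB^2)$. Dividing by the value at $\theta=0$ gives $\chi$ to relative error $2^{-B}$, and $|\chi|\le1$. ∎

**Theorem 2.** *The values $p_A$ and $p$ can be computed to within $2^{-\beta}$ in time $\mathcal O(N)+\tilde{\mathcal O}(L\beta^{3/2}\min\{\beta,\kappa\}^{1/2})$.*

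*Proof.* Build the histogram $(m_w)$ in time $\mathcal O(N+L)$, and set $s=0$. By Proposition 1, it suffices to compute $F(T-1)$ and $F(T)$ to within $2^{-\beta-1}$. Recall that $B=\tilde{\mathcal O}(\beta)$.

*Case 1: $N\le64B$.* Use Theorem 1. Since $\kappa\le N\le64B$, its runtime is within the claimed bound.

*Case 2: $N>64B$ and $\kappa>B$.* Lemmas 4 and 5 take time $\tilde{\mathcal O}(LB^2)$.

*Case 3: $N>64B$ and $\kappa\le B$.* Construct $\Theta$ by Lemma 4, and let $f(\theta)=\sum_wm_we(w\theta)$. As $v_n=1/4$, every $\theta\in\Theta$ satisfies

$$\operatorname{Re}f(\theta)=N-8\Psi(\theta)\ge N-32B\ge N/2.$$

We have $\|f\|_2^2=N\kappa$ and $\|f'\|_2\le2\pi L\|f\|_2$. By Fact 3, $\Theta$ meets at most $60L\kappa/N$ of the $2L$-cells. Each of them contains $\mathcal O(B)$ points of $\Theta$.

Take $H=4\lceil L\sqrt{\kappa/B}\rceil$. Since $\kappa\ge N/L>B/L$, the number inside the ceiling is at least $1$, and so $H\le8L\sqrt{\kappa/B}\le8L$. Each $2L$-cell thus meets $\mathcal O(1)$ of the $H$-cells. We obtain

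$${\sum_j}'(n_j+B)=\mathcal O(L\kappa B/N),\qquad z_j+B\le\sum_n\Big(\frac{3w_n}H+1\Big)+B=\mathcal O\big(N\sqrt{B/\kappa}\big).$$

Both terms of (3) are therefore $\mathcal O(LB^{3/2}\sqrt\kappa)$. Listing each required $Z_j$ directly takes time $\mathcal O(N+z_j)$, which fits the same total bound. Lemma 1 now supplies $\chi(\theta)=2^{-N}P(e(\theta))$ on $\Theta$. Item 3 of Lemma 4 finishes the computation in time $\tilde{\mathcal O}(|\Theta|B)$, which is dominated by (3). ∎

### A.5 The Lower Bound

**Proposition 2.** *Under SETH, there is no $\varepsilon>0$ for which $p_A$ can be computed exactly in time $L^{1-\varepsilon}N^{\mathcal O(1)}$.*

*Proof.* Abboud et al. (2019) prove the following under SETH. For every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum with $n$ items and target $t$ cannot be solved in time $\mathcal O(t^{1-\varepsilon}2^{\delta n})$.

We may assume that the items satisfy $1\le x_i\le t<\sum_ix_i$. For $T\in\{t,t+1\}$, run the test on the differences $(x_1,\dots,x_n,-T)$. Then $L\le t+1$, and the threshold in Proposition 1 is $T$. A subset of weight at most $T-1$ omits the last entry, so $2^n(1-p_A)$ counts the subsets of the $x_i$ with sum at most $T-1$. The difference of the two counts decides the instance. ∎

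## B Paired Permutation Test with Relative Error

For very small $p$, we combine Lemmas 4 and 5 with exponential tilting, a standard device for tail probabilities (e.g., Peres et al., 2021). The Efron–Stein step below is the argument of Chen et al. (2026, Lemma 2.2).

**Theorem 3.** *The value $p$ can be computed in floating point to relative error $2^{-\beta}$ in time $\mathcal O(N)+\tilde{\mathcal O}(L\beta^2)$.*

*Proof.* If $o=0$, then $p=1$. Otherwise $0\le T<W/2$, and for every $s\ge0$,

$$p=2\Phi(s)F_s(T),\qquad\Phi(s)=2^{-N}e^{sT}P(e^{-s}).\tag{10}$$

*Existence of a good tilt.* Let $S=\lceil\ln2N\rceil$. Symmetry gives $\mathbb P_0(X\le T)\le1/2$, and a union bound gives $\mathbb P_S(X=0)\ge1/2$. Hence some $s^*\in[0,S]$ has $\mathbb P_{s^*}(X\le T)=1/2$.

Let $X_{-n}$ be $X$ without entry $n$. At $s^*$, the Efron–Stein inequality for $\mathbb 1[X\le T]$ gives

$$\frac14\le\sum_nv_n\,\mathbb P_{s^*}(T-w_n<X_{-n}\le T)\le\sum_n\gamma_n\,\mathbb P_{s^*}(T-w_n<X\le T)\le NF_{s^*}(T).$$

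The last step uses $\gamma_n\le r^{w_n}\le r^{T-X}$ on the event shown.

*Finding a good tilt.* The function $\ln\Phi$ is convex. Its derivative $T-\mathbb E_sX$ has modulus at most $W$, and can be computed from the histogram to within $1/(4S)$ in time $\tilde{\mathcal O}(L)$.

Bisect $[0,S]$ on the sign of the computed derivative. Stop when its modulus is at most $1/(2S)$ or the interval is shorter than $1/W$. Every sign used is correct, and at either stop $\ln\Phi(s)$ is within $1$ of its minimum on $[0,S]$. By (10),

$$F_s(T)\ge F_{s^*}(T)/e\ge1/(11N).$$

*Evaluation.* Apply Lemma 4, which gives $|\Theta|=\mathcal O(LB)$. If $s\le1/L$, Lemma 5 supplies $\chi$ on $\Theta$.

If $s>1/L$, truncate $\log P(re(\theta))=\sum_kc_kr^ke(k\theta)$ at degree $K=L\lceil B+\ln(LW)+4\rceil$. The tail is at most $WLe^{-K/L}\le2^{-B-4}$. Fact 1, followed by exponentiation, then supplies $\chi$ to within $2^{-B}$ in time $\tilde{\mathcal O}(LB^2)$.

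In both cases, Lemma 4 gives $F_s(T)$ to relative error $11\cdot2^{-\beta-7}\le2^{-\beta-3}$. We compute $\Phi(s)$ to the same relative error from the histogram in time $\tilde{\mathcal O}(LB)$. Substituting both values into (10) gives $p$ to relative error $2^{-\beta}$. ∎
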